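# On-Grid Compressive Sampling of Fields Radiated by a Few Sources at Unknown Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for compressive spherical field measurements assume a sparse spherical wave expansion, a property that one off-center source can destroy. We derive guarantees that depend on the number of sources instead. Consider $s$ multipoles of degree at most $p$ radiating into free space at one frequency, and put $S=s(p+1)$. We prove that their exterior field is also radiated by monopoles whose total strength is at most $L$ times the root-mean-square far field. Here $L=(2S)^{O(\ln 2s)}$ for arbitrary positions, and $L$ is polynomial in $S$ for sources on a smooth compact surface of fixed shape. In particular, directivity is bounded independently of size, spacing, and frequency. It follows that $(SL)^{O(1)}\ln^3 n_{\max}$ random samples from an equiangular grid of band-limit $n_{\max}$ stably determine all such fields, the surface being given in the second case. Basis pursuit attains any fixed relative accuracy without knowing the surface. The sampling results require $n_{\max}$ and the electrical radius of the measurement sphere to exceed a constant multiple of $S$ plus the electrical radius of the device. No separation between sources is assumed. Our exponents are large, while our lower bound for arbitrary positions is of order $S^2/\ln^2 S$ samples.

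## I. Introduction

Loudspeakers, transducer arrays, and antennas are commonly characterized by measuring their fields on an enclosing sphere and computing a Spherical Wavefunction (SW) expansion [1,2]. A device of radius $a$ at wavenumber $k$ needs a band-limit $n_{\max}$ of order $ka$. Classical sampling therefore takes on the order of $N=(n_{\max}+1)^2$ measurements, however simple the device is.

Compressive Sampling (CS) lowers this number when few SW coefficients are significant. Up to logarithms, each significant coefficient costs $N^{1/4}$ random samples in the work of Rauhut and Ward [3] and $N^{1/6}$ in that of Burq et al. [4]. Bangun et al. [5] treat the Wigner $D$-function series produced by general probes. Valdez, Yuffa, and Wakin [1] moved the samples onto the equiangular grid used in practice, at a cost of $N^{1/2}$ per coefficient on the sphere.

Coefficient sparsity, however, depends on how the device is placed. The loudspeaker data in [1] are rotated so that the main beam lies on the polar axis. A single monopole far from that axis has on the order of $N$ significant coefficients, and then none of these guarantees gives a saving. This raises the question of whether the cost of a spherical measurement can be bounded by the number of radiating elements, wherever they are.

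### A. Contributions and Relation to Other Work

We answer this question affirmatively, up to logarithms of $n_{\max}$, for multipoles in free space. The main step is a bound on the directivity of an array that involves only the number and degree of its elements. The bound is quasi-polynomial for arbitrary positions and polynomial on smooth surfaces.

Uzkov [6] showed that $s$ closely spaced collinear monopoles approach directivity $s^2$. Gilbert and Morgan [7] showed that the optimal directivity of any array of $s$ monopoles, averaged over directions, equals $s$. That identity does not control individual directions. We know of no earlier bound of polynomial or quasi-polynomial size that holds for every three-dimensional geometry.

The closest sampling result is that of Chen, Kane, Price, and Song [8], who reconstruct sums of $s$ exponentials on an interval without a frequency gap. We borrow from them the approximation of clusters by polynomials and the near-orthogonality of distant clusters. Peak bounds on an interval [8–10] rely on translation invariance, which is unavailable on the sphere. Clustering combined with oscillatory integrals on a curved surface also appears in Bourgain and Rudnick [11], for lattice frequencies.

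Recent spherical versions of MUSIC and ESPRIT [12,13] address source localization. We reconstruct only the field, which can be done stably even when the sources cannot be resolved. Our convex decoder is a form of the sparse equivalent source method of Fernandez-Grande, Xenaki, and Gerstoft [14].

### B. Outline of Results

The far field of $s$ monopoles is $f(\omega)=\sum_j c_je^{-\mathrm i x_j\cdot\omega}$. Random sampling fails if such a function can hide in a very small part of the sphere. The estimate $|f|\le\sum_j|c_j|$ does not exclude this, because the amplitudes can be arbitrarily large compared with $f$.

We control this cancellation using the straight lines contained in the complexified sphere. On each of them, $f$ solves an ordinary differential equation of order $s$ with constant coefficients. This leads to two estimates, both up to powers of $s$ and logarithms:

1. A group of sources of diameter $D$ has directivity at most $D$, in place of the classical $D^2$.
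2. Two groups at distance $\Delta$ radiate nearly orthogonal fields if one of them has directivity well below $\Delta$.

At most one group contains more than half of the sources, so the two estimates support an induction that halves $s$ at each step. The array thereby splits into nearly orthogonal groups of bounded diameter (Lemma 6). Replacing each group by a surrounding shell of monopoles gives the main result, Theorem 7. Recovery by Quadratically Constrained Basis Pursuit (QCBP) and by least squares follows in Theorems 8 and 9.

### C. Structure of this Paper

Section II describes the measurement model and the facts we use. Section III gives the main results. Section IV contains examples and a lower bound, and Section V concludes. The Appendix proves the two lemmas of Section III.

### D. Notation

Lengths are measured in units of $1/k$. The norm $\|\cdot\|$ is the $L_2$ norm for the invariant probability measure on the sphere or on $\mathrm{SO}(3)$. The degree-$n$ spherical harmonic component of $f$ is $f_n$, so that $\|f_n\|_\infty\le\sqrt{2n+1}\,\|f_n\|$. For a measure, $\|\mu\|_1$ is its total variation. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

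## II. Background

### A. Spherical Field Measurements of Source Arrays

**Definition 1 (Source Array).** An $(s,p)$-array consists of points $x_1,\dots,x_s\in\mathbb R^3$, with repetitions allowed, and complex polynomials $q_1,\dots,q_s$ of degree at most $p$ on the sphere. Its field is $u=\sum_j u_j$, where
$$u_j(x_j+r\omega)=\sum_{n\le p}\mathrm i^{n+1}h_n^{(1)}(r)\,(q_j)_n(\omega)$$
and $h_n^{(1)}$ is the spherical Hankel function. Its far-field *pattern* is
$$f(\omega)=\sum_{j=1}^s q_j(\omega)e^{-\mathrm i x_j\cdot\omega},\tag{1}$$
and its *directivity* is $\|f\|_\infty^2/\|f\|^2$. We always write $S=s(p+1)$.

Each source may thus have its own unknown position, orientation, and excitation. Moving the origin multiplies $f$ by a function of modulus one, so it changes neither norms nor directivity.

If the sources lie in $|x|<r$, an ideal probe at radius $r$ measures, after normalization,
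$$w(\omega)=re^{-\mathrm ir}u(r\omega)=\sum_{n\ge0}b_n(r)f_n(\omega),$$
where $b_n(r)=re^{-\mathrm ir}\mathrm i^{n+1}h_n^{(1)}(r)$ [15, Ch. 2]. We allow $r=\infty$, where $w=f$. By [16, §10.49(iv)],
$$|b_n(r)|^2=\sum_{l=0}^n4^{-l}\binom{2l}{l}\frac{(n+l)!}{(n-l)!}\,r^{-2l}.$$
Since $(n+l)!/(n-l)!\le(n+1)^{2l}$, we have
$$1\le|b_n(r)|^2\le\sum_{l=0}^n\Big(\frac{n+1}{r}\Big)^{2l}.\tag{2}$$
In particular $\|f\|\le\|w\|$, so an error bound for $w$ also bounds the $\ell_2$ error of the SW coefficients.

We use the equiangular grid of [1]. Its polar angles are $\pi j/(n_{\max}+1)$ for $0\le j\le n_{\max}+1$, and it has $2n_{\max}+2$ equally spaced azimuths. Give it the Clenshaw–Curtis weights in the polar angle and equal weights in azimuth, normalized to sum to one. These weights are positive [17] and integrate polynomials of degree at most $n_{\max}$ exactly. Let $\|\cdot\|_G$ be the resulting discrete $L_2$ norm.

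The sample $\Omega=(\omega_1,\dots,\omega_M)$ consists of independent draws from these weights, and $\|v\|_\Omega^2=M^{-1}\sum_i|v(\omega_i)|^2$. The data are $y_i=w(\omega_i)+\eta_i$, where $\eta$ is noise.

**Definition 2 (Flat Sets).** Let $\kappa\ge1$. A bounded set $\Sigma\subset\mathbb R^3$ is *$\kappa$-flat* if each $x\in\Sigma$ has a plane $\Pi_x$ such that
$$\operatorname{dist}(x',\Pi_x)\cdot\operatorname{diam}\Sigma\le\kappa|x-x'|^2\quad\text{for all }x'\in\Sigma.$$

Spheres and bounded planar sets are 1-flat. Every compact embedded $C^2$ surface is $\kappa$-flat for some $\kappa$, as its tangent planes show. Dilations and rigid motions preserve $\kappa$.

### B. Analytic Preliminaries

For $g\in\mathrm{SO}(3)$ with columns $e_1,e_2,\omega$, put $\nu=e_1+\mathrm ie_2$. The complex line $\omega+\tau\nu$ lies in the complex sphere $z\cdot z=1$. If $f$ is the restriction of an entire function $F$, define
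$$\eth^lf(g)=\partial_\tau^lF(\omega+\tau\nu)\big|_{\tau=0}.$$
Here $\eth$ is the left-invariant complex vector field with $\eth\omega=\nu$ and $\eth\nu=0$, so the result depends only on $f$. It is the spin-raising operator of Newman and Penrose [18], which shifts the probe index of a Wigner $D$-function by one. The ladder relations and unitarity of the Wigner matrices give
$$\|\eth^lf\|^2=\sum_{n\ge l}\frac{(n+l)!}{(n-l)!}\|f_n\|^2,\qquad \|\eth^lf_n\|_\infty\le\sqrt{2n+1}\,(n+1)^l\|f_n\|.\tag{3}$$

**Theorem 3 (Endpoint Inequality [10]).** If $h$ is a linear combination of $n$ functions $e^{\mathrm i\xi t}$ with real $\xi$, then
$$|h(0)|^2\le Cn^2\int_0^1|h(t)|^2\,dt.$$

By letting frequencies coalesce, the same holds for $\sum_jP_j(t)e^{\mathrm i\xi_jt}$ with $n=\sum_j(1+\deg P_j)$.

**Lemma 4 (Translation-Invariant Spaces, after [9]).** Let $E$ be an $n$-dimensional translation-invariant space of analytic functions on $\mathbb R^2$, and let $B$ be a disc centered at $0$. Every $h\in E$ satisfies
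$$|h(0)|^2\le\frac{4n}{|B|}\int_B|h|^2.$$

*Proof:* Let $h_1,\dots,h_n$ be a basis of $E$ that is orthonormal in $L_2(B/2)$. Some $t\in B/2$ satisfies $\sum_i|h_i(t)|^2\le4n/|B|$. Expand $h(\cdot-t)$ in this basis and apply Cauchy–Schwarz at $t$. ∎

We also use Markov's inequality: a polynomial $P$ of degree $n$ satisfies $\max_{[-1,1]}|P'|\le n^2\max_{[-1,1]}|P|$.

## III. On-Grid Compressive Sampling for Source Arrays

The first lemma bounds the high-degree content of a pattern relative to the pattern itself, however much the sources cancel.

**Lemma 5 (Effective Band-Limit).** Let an $(s,p)$-array lie in $|x|\le D$, and put $n_0=\lceil3072(D+S)\rceil$. Then
$$\|f_n\|\le\Big(\frac{n_0}{16n}\Big)^n\|f\|\qquad(n\ge n_0).\tag{4}$$
For $2n_0\le r\le\infty$ and $m\ge n_0$,
$$\|w\|_\infty\le3n_0\|f\|,\qquad\Big\|\sum_{n\ge m}w_n\Big\|_\infty\le4^{-m}\|f\|.\tag{5}$$

*Proof:* See the Appendix.

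**Lemma 6 (Stable Splitting).** The sources of any $(s,p)$-array can be partitioned into groups of diameter at most $D_*=(2S)^{C\ln2s}$ whose patterns $f^{(i)}$ satisfy
$$\sum_i\|f^{(i)}\|^2\le2\|f\|^2.\tag{6}$$
If the sources lie in a $\kappa$-flat set, one may take $D_*=(2\kappa S)^C$.

*Proof:* See the Appendix.

**Theorem 7 (Equivalent Monopoles and Directivity).** Let an $(s,p)$-array lie in $|x|\le a$. There is a complex measure $\mu$ supported in $|z|\le R=C(a+S)$ such that
$$u(x)=\int\frac{e^{\mathrm i|x-z|}}{|x-z|}\,d\mu(z)\quad(|x|>R),\qquad\|\mu\|_1\le L\|f\|.$$
Each of the following values is admissible:

1. $L=(2S)^{C\ln2s}$, for arbitrary positions;
2. $L=(2\kappa S)^C$, if the sources lie in a $\kappa$-flat set;
3. $L=C(a+S)^2$, for arbitrary positions.

Consequently,
$$\|w\|_\infty\le2L\|f\|\le2L\|w\|\qquad(2R\le r\le\infty),\tag{7}$$
and the directivity is at most $L^2$.

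*Proof:* Consider one group from Lemma 6, with field $u^{(i)}$. Center coordinates at one of its sources and apply Lemma 5 with $D=\min(D_*,2a)$. By (5), $|u^{(i)}(x)|\le C\|f^{(i)}\|$ for $|x|\ge2n_0$. The interior gradient estimate for the Helmholtz equation gives the same bound for $\nabla u^{(i)}$ on $|x|\ge2n_0+1$.

Choose a smooth cutoff $\psi$ that vanishes for $|x|\le2n_0+1$, equals one for $|x|\ge2n_0+2$, and has its first two derivatives bounded by $C$. The function $\psi u^{(i)}$ is smooth and outgoing. It is therefore the field of the monopole density
$$-\frac1{4\pi}(\nabla^2+1)(\psi u^{(i)})=-\frac1{4\pi}\big(2\nabla\psi\cdot\nabla u^{(i)}+u^{(i)}\nabla^2\psi\big).$$
This density is supported in a shell of volume at most $Cn_0^2$, so its total variation is at most $C(D_*+S)^2\|f^{(i)}\|$. In the original coordinates, the shell lies in $|z|\le C(a+S)$.

Let $\mu$ be the sum of these densities. By (6),
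$$\|\mu\|_1\le C\sqrt s\,(D_*+S)^2\|f\|,$$
which gives the first two values of $L$. Treating the array as one group gives the third. The remaining claims follow from $|r\omega-z|\ge r/2$ and $f(\omega)=\int e^{-\mathrm iz\cdot\omega}d\mu(z)$. ∎

For the sampling results we assume
$$r\ge C_*(a+S),\qquad n_{\max}\ge C_*(a+S),\tag{8}$$
where $C_*$ is a sufficiently large absolute constant. We take $L$ to be the smallest value in Theorem 7 that applies to the arrays under consideration. Thus $1\le L\le n_{\max}^2$.

Let $v$ be the measured field of an array with pattern $f$ and with $n_0\le\min(r,n_{\max})/2$. By (5), $v$ is uniformly within $2^{-n_{\max}}\|f\|$ of a polynomial of degree at most $n_{\max}/2$. The grid norm is exact on such polynomials, so
$$\big|\|v\|_G-\|v\|\big|\le2^{1-n_{\max}}\|f\|.\tag{9}$$

The measured field of a unit monopole at $z$ is
$$\varphi_z(\omega)=re^{-\mathrm ir}\frac{e^{\mathrm i|r\omega-z|}}{|r\omega-z|},$$
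with $\varphi_z(\omega)=e^{-\mathrm iz\cdot\omega}$ when $r=\infty$. Given $\varepsilon$, let $Z$ be the part of the lattice $(c\varepsilon/L)\mathbb Z^3$ in $|z|\le R+1$. Write $\Phi\beta=\sum_{z\in Z}\beta_z\varphi_z$.

**Theorem 8 (Recovery by QCBP).** Assume (8), and let $1/n_{\max}\le\varepsilon\le1$ and $0<\delta<1$. Consider all $(s,p)$-arrays in $|x|\le a$, or those among them that lie in some $\kappa$-flat set, with the corresponding $L$. If
$$M\ge CL^4\varepsilon^{-4}\ln(n_{\max}/\delta),$$
then the following holds with probability at least $1-\delta$. For every such array with $\|w\|\le1$ and all noise with $\|\eta\|_\Omega\le\varepsilon$, any solution $\widehat\beta$ of
$$\min_\beta\|\beta\|_1\quad\text{subject to}\quad\|y-\Phi\beta\|_\Omega\le2\varepsilon$$
satisfies $\|\Phi\widehat\beta-w\|\le7\varepsilon$. This convex program has at most $n_{\max}^C$ unknowns and does not use the flat set.

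*Proof:* We have $|Z|\le(CRL/\varepsilon)^3\le n_{\max}^C$. For $|z|\le R+1$ we also have $|\varphi_z|\le2$ and $|\nabla_z\varphi_z|\le C$. Apply Hoeffding's inequality to each product $\varphi_z\overline{\varphi_{z'}}$. With probability at least $1-\delta$, all sampled inner products are within $\varepsilon^2/(4L^2)$ of their grid values. On this event,
$$\|\Phi\beta\|_G^2\le\|\Phi\beta\|_\Omega^2+\frac{\varepsilon^2}{4L^2}\|\beta\|_1^2\quad\text{for all }\beta.\tag{10}$$

Round the measure of Theorem 7 to the lattice. For small enough $c$, this gives $\beta$ with $\|\beta\|_1\le L$ and $\|\Phi\beta-w\|_\infty\le\varepsilon$. Hence $\beta$ is feasible and $\|\widehat\beta-\beta\|_1\le2L$.

The function $v=\Phi(\widehat\beta-\beta)$ satisfies $\|v\|_\Omega\le4\varepsilon$, so (10) gives $\|v\|_G\le\sqrt{17}\,\varepsilon$. Truncating each $\varphi_z$ as in the proof of (9) gives
$$\|v\|\le\|v\|_G+4L\,2^{-n_{\max}}\le6\varepsilon.$$
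Adding the rounding error finishes the proof. ∎

The next result gives exact recovery from noiseless data, with a sample number that does not depend on the desired accuracy.

**Theorem 9 (Stable Recovery by Least Squares).** Assume (8), and fix a set $\Sigma$ in $|x|\le a$, possibly the whole ball. Let $\mathcal F$ consist of the measured fields of all $(s,p)$-arrays in $\Sigma$. Let $L$ be the constant for $(2s,p)$-arrays in $\Sigma$. If
$$M\ge CL^2\big(S^4\ln^3n_{\max}+\ln(1/\delta)\big),$$
then, with probability at least $1-\delta$,
$$\|v-v'\|\le2\|v-v'\|_\Omega\quad\text{for all }v,v'\in\mathcal F.\tag{11}$$
On this event, let $w$ be any continuous function on the sphere and let $\|\eta\|_\Omega\le\varepsilon$. If $\widehat w\in\mathcal F$ minimizes $\|y-\widehat w\|_\Omega$ to within $\varepsilon$, then
$$\|\widehat w-w\|\le5\inf_{v\in\mathcal F}\|w-v\|_\infty+6\varepsilon.\tag{12}$$

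*Proof:* For (11), it suffices to consider measured fields $v$ of $(2s,p)$-arrays in $\Sigma$ whose patterns have $\|f\|=1$. These satisfy $\|v\|\ge1$ and $\|v\|_\infty\le2L$.

Apply Lemma 13 of the Appendix with $H=\lceil CS\ln n_{\max}\rceil$. It approximates $f$ to within $e^{-H}$ using at most $2s$ centers and polynomials of degree at most $H$ bounded by $e^H$. Round the centers and the spherical harmonic coefficients of these polynomials to multiples of $e^{-4H}$. This changes the approximation by at most $e^{-H}$ in $L_2$ and leaves at most $\exp(CsH^3)$ possible descriptions.

Choose one representative field for each description that occurs. Two patterns with the same description differ by at most $4e^{-H}$ in $L_2$. Their difference is the pattern of a $(4s,p)$-array, so (5) shows that their measured fields differ uniformly by at most $n_{\max}^{-2}$.

For each representative $v_0$, the Chernoff bound and (9) give
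$$\mathbb P\big(\|v_0\|_\Omega^2<\tfrac12\|v_0\|_G^2\big)\le e^{-cM/L^2}.$$
By a union bound, none of these events occurs, except with probability $\delta$. Every $v$ then satisfies
$$\|v\|_\Omega\ge2^{-1/2}\big(\|v\|-2n_{\max}^{-2}\big)-n_{\max}^{-2}\ge\tfrac12\|v\|,$$
which is (11).

Finally, every $v\in\mathcal F$ satisfies
$$\|\widehat w-v\|_\Omega\le2\|y-v\|_\Omega+\varepsilon\le2\|w-v\|_\infty+3\varepsilon.$$
Now (11) and the triangle inequality give (12). ∎

**Remark 10.** For fixed $s$ and $p$, Theorem 9 uses $O(\ln^3N)$ samples, whereas the guarantees in [1,3–5] can require at least order $N$ for the same fields. The exponents in $S$ are too large to prescribe a practical scan. We also claim no efficient algorithm for the nonconvex minimization in Theorem 9.

**Remark 11.** Theorem 9 extends to the high-order probes considered in [1]. Model such a probe at finite $r$ by $w(g)=r\int u(gz)\,d\pi(z)$, where $\|\pi\|_1\le1$ and $\pi$ is supported in $r/2\le|z|\le2r$. This is a Wigner $D$-function series. Suppose probe correction is stable, meaning that $\|w_n\|\ge\gamma\|f_n\|$ for $n\le n_{\max}$, with $1/n_{\max}\le\gamma\le1$.

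Then $\|w\|\ge\gamma\|f\|/2$ by (4). The bounds in terms of $\|f\|$ in (5) and (7) persist up to a factor of two, by integration against $\pi$. Add $2n_{\max}+2$ equally spaced probe rotation angles to the grid, which makes its quadrature exact on $\mathrm{SO}(3)$ through degree $n_{\max}$. The proof then applies with $L/\gamma$ in place of $L$.

## IV. Examples and a Lower Bound

### A. An Off-Center Monopole

A monopole at $(a,0,0)$ has SW coefficients proportional in modulus to $|j_n(a)Y_n^m(\pi/2,0)|$. For large $a$, standard asymptotics show that the indices with $a/4\le n\le a/2$ and $|m|\le n/2$ carry a fixed fraction of the energy, while each carries a fraction $O(a^{-2})$. An accurate SW approximation therefore needs order $a^2$ terms. In our theorems this field has $S=1$.

### B. A Nearly Nonradiating Cluster

Seven monopoles, at the origin and at $\pm h$ on each coordinate axis, produce the exponential sum
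$$1+h^{-2}\sum_{i=1}^3(2\cos h\xi_i-2)=1-|\xi|^2+O(h^2).$$
The amplitudes are of order $h^{-2}$, and the sum is of order one inside the unit ball. The pattern, which is its restriction to $|\xi|=1$, is only of order $h^2$. Estimates in terms of source amplitudes or norms over solid regions therefore do not yield Theorem 7.

### C. Superdirective Line Arrays

**Theorem 12 (Necessary Number of Samples).** Assume $a>0$ and (8). Let $\Omega$ be any $M\ge1$ points of the sphere, and let $A\ge1$ and $\varepsilon>0$. Suppose some decoder has $L_2$ error at most $A\varepsilon$ for every $(s,p)$-array in $|x|\le a$ and all noise with $\|\eta\|_\infty\le\varepsilon$. Then
$$M\ge\frac{(S-1)^2}{\ln^2(2AS)}.$$

*Proof:* If $\max_\Omega|w|\le\varepsilon$, zero data are consistent with both $w$ and $-w$. By scaling, every admissible field satisfies $\|w\|\le A\max_\Omega|w|$.

Caps of angular radius $\theta_0=M^{-1/2}$ about the samples cover at most a quarter of the sphere. Choose $\omega_0$ outside them and put $t=\cos\theta=\omega\cdot\omega_0$. Sources at $jh\omega_0$ generate the patterns $t^le^{-\mathrm ijht}$ for $0\le j<s$ and $0\le l\le p$. Taking divided differences and letting $h\to0$ yields every polynomial in $t$ of degree below $S$. By (2) and (5), every such polynomial is also a uniform limit of admissible measured fields.

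We may therefore take, as in a Dolph–Chebyshev design,
$$w=T_{2S-2}\!\left(\frac{\cos(\theta/2)}{\cos(\theta_0/2)}\right),$$
where $T_n$ is the Chebyshev polynomial. This function is bounded by one on $\Omega$. Since $\sec x\ge\cosh x$ on $[0,1/2]$, its peak is at least $\cosh((S-1)\theta_0)$. Its degree is $S-1$, so $\|w\|\ge\|w\|_\infty/S$. Hence $\cosh((S-1)/\sqrt M)\le AS$, which proves the claim. ∎

## V. Conclusion

For multipoles in free space, and under the size conditions (8), the number of grid samples needed to reconstruct a field is bounded in terms of the number and degree of the sources. Electrical size enters only through logarithms, and neither separation nor alignment is required.

The dependence on the number of sources is polynomial on smooth surfaces. For arbitrary positions we obtained only a quasi-polynomial bound, because each halving step loses a power of $S$. Lemma 5 gives directivity $O(S^2)$ for arrays of diameter $O(S)$, and line arrays attain that order. Whether $O(S^2)$ holds for every geometry is left open.

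## Appendix: Proofs of Lemmas 5 and 6

### 1. The differential equation and the proof of Lemma 5

Let $|x_j|\le D$ and $\Lambda=2(D+S)$. Fix $g\in\mathrm{SO}(3)$, and restrict (1) to the line $\omega+\tau\nu$. The result is
$$\phi(\tau)=\sum_jp_j(\tau)e^{\lambda_j\tau},\qquad\deg p_j\le p,\qquad\lambda_j=-\mathrm ix_j\cdot\nu.$$
Here $|\lambda_j|\le D$ and $|\lambda_j-\lambda_k|=|(x_j-x_k)\times\omega|$. The Laplace transform of $\phi$ is the rational function
$$\frac{P(\lambda)}{Q(\lambda)}=\sum_{l\ge0}\eth^lf(g)\,\lambda^{-l-1},\qquad Q(\lambda)=\prod_j(\lambda-\lambda_j)^{p+1}.$$
Source $j$ contributes the residue $q_j(\omega)e^{-\mathrm ix_j\cdot\omega}$ at $\lambda_j$.

Put $\alpha(g)=\sum_{l<S}\Lambda^{-l}|\eth^lf(g)|$. The numerator $P$ is the polynomial part of $Q$ times the first $S$ terms of the series. The coefficients of $Q$ are dominated by those of $(\lambda+D)^S$, so
$$|P(\lambda)|\le(\Lambda+D)^S\Lambda^{-1}\alpha(g)\qquad(|\lambda|\le\Lambda).\tag{A1}$$
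On $|\lambda|=\Lambda$ we have $|Q|\ge(\Lambda-D)^S$. Cauchy's formula thus gives $|\eth^nf|\le3^S\Lambda^n\alpha$ for every $n$. By (3),
$$\|\eth^nf\|\ge\sqrt{(2n)!}\,\|f_n\|\ge(n/2)^n\|f_n\|.$$
Therefore
$$\|f_n\|\le3^S(2\Lambda/n)^n\|\alpha\|.\tag{A2}$$

For $l<S$ we have $((n+1)/\Lambda)^l\le e^{(n+1)/2}\le2^{n+1}$. Combining (3), (A2), and $n_0\ge1536\Lambda$ gives
$$\|\alpha\|\le S\sum_n2^{n+1}\|f_n\|\le S2^{n_0+1}\|f\|+2S3^S\|\alpha\|\sum_{n\ge n_0}384^{-n}.$$
The last term is at most $\|\alpha\|/2$, and $\|\alpha\|$ is finite. Hence
$$3^S\|\alpha\|\le3^SS2^{n_0+2}\|f\|\le48^{n_0}\|f\|.$$
For $n\ge n_0$, (A2) now gives $\|f_n\|\le(96\Lambda/n)^n\|f\|$, which implies (4).

If $r\ge2n_0$, then (2) gives $|b_n|\le2$ for $n<n_0$ and $|b_n|\le\sqrt{n+1}\,(n/n_0)^n$ for $n\ge n_0$. Thus $\|w_n\|\le8^{-n}\|f\|$ for $n\ge n_0$. Summing $\sqrt{2n+1}\,\|w_n\|$, with Cauchy–Schwarz for $n<n_0$, proves (5). ∎

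We also record the pointwise bound
$$\|\alpha\|_\infty\le C^Sn_0^2\|f\|.\tag{A3}$$
It follows from the second part of (3). For $n<n_0$ use $((n+1)/\Lambda)^l\le C^S$, and for $n\ge n_0$ use the bound $2^{n+1}$ together with (4).

### 2. A representation with bounded cancellation

In the next three lemmas, $H$ is any integer satisfying
$$H\ge C_1S\ln\big(2(D+S)\big),$$
where $C_1$ is a large absolute constant. In particular, $s\le H$ and $D\le e^H$.

**Lemma 13.** Let an $(s,p)$-array lie in a ball of radius $D$, with $\|f\|=1$. There are at most $s$ source positions $z_i$ and polynomials $P_i$ of degree at most $H$ such that
$$\|P_i\|_\infty\le e^H,\qquad\Big\|f-\sum_iP_i(\omega)e^{-\mathrm iz_i\cdot\omega}\Big\|_\infty\le e^{-H}.$$

*Proof:* Center the ball at the origin. Link sources at distance less than one. Let $U$ be a connected component, with pattern $f_U$. Its diameter is at most $s$, so Lemma 5 gives $\|f_U\|_\infty\le CS\|f_U\|$.

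Put $\rho=c/S^2$. Call $\omega$ good if $|(x_j-x_k)\times\omega|\ge\rho$ for all $j\in U$ and $k\notin U$. The other directions have measure at most $s^2\rho^2$. For small $c$, the good directions therefore carry at least half of $\|f_U\|^2$.

For good $\omega$, integrate $P/Q$ over the boundary of the union of the discs of radius $\rho/2$ about the points $\lambda_j$, $j\in U$. The enclosed residues sum to $f_U(\omega)$. The contour has length at most $\pi s\rho$, and on it $|\lambda|\le\Lambda$ and $|Q|\ge(\rho/2)^S$. By (A1) and (A3), $|f_U(\omega)|\le\Lambda^{CS}$. It follows that $s\|f_U\|\le e^{H/3}$ when $C_1$ is large.

Choose a source position $z$ in $U$, and truncate the expansion of $e^{\mathrm iz\cdot\omega}f_U$ at degree $H$. By (5), the uniform error is at most $4^{-H}\|f_U\|\le e^{-H}/s$. The truncation is bounded by $(H+1)\|f_U\|\le e^H$. Summing over components proves the lemma. ∎

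### 3. Near-orthogonality of distant groups

**Lemma 14.** Let $f$ and $f'$ be patterns of two $(s,p)$-arrays, each of diameter at most $D$. Suppose the arrays are at distance at least $\Delta$ from each other, where $1\le\Delta\le D$. Then
$$|\langle f,f'\rangle|\le CH^6\Delta^{-1/2}\|f\|\,\|f'\|_\infty.$$

*Proof:* Normalize $\|f\|=\|f'\|=1$, so that $\|f'\|_\infty\ge1$. We may assume that $d=\lfloor\sqrt\Delta/(20H^3)\rfloor\ge1$, since otherwise Cauchy–Schwarz suffices. Apply Lemma 13 to both patterns. Let $Y$ be the set of differences $z_i-z_j'$ between their centers. It has at most $s^2$ elements, each of length at least $\Delta$.

We remove the directions of these differences with a polynomial cutoff. Define
$$F_d(\cos\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2,\qquad\chi(\omega)=\prod_{z\in Y}\Big(1-F_d\big(\omega\cdot z/|z|\big)\Big)^{4H}.$$
The polynomial $F_d$ has degree below $2d$, takes values in $[0,1]$ on $[-1,1]$, and equals one at $\pm1$. Since $F_d(\cos\theta)\le\min(1,(d\sin\theta)^{-2})$, its $L_2$ norm on the sphere is at most $C/d$. Consequently,
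$$\|1-\chi\|\le CHs^2/d\le CH^6\Delta^{-1/2}.$$
This bounds $\langle(1-\chi)f,f'\rangle$ as required.

In $\langle\chi f,f'\rangle$, replacing both patterns by their approximations costs at most $3e^{-H}$. What remains is a sum of at most $s^2$ terms
$$\frac12\int_{-1}^1e^{-\mathrm i|z|t}\,G(t)\,dt,\qquad z=z_i-z_j',$$
where $G(t)$ is the mean of $\chi P_i\overline{P_j'}$ over the circle $\omega\cdot z/|z|=t$.

The function $G$ is a polynomial of degree at most $8dHs^2+2H\le\sqrt\Delta/2$. It is bounded by $e^{2H}$. It is divisible by $(1-F_d)^{4H}$, so it vanishes to order $4H$ at both endpoints. Integrating by parts $4H$ times and applying Markov's inequality bounds each term by
$$|z|^{-4H}(\Delta/4)^{4H}e^{2H}\le e^{-3H}.$$
Thus $|\langle\chi f,f'\rangle|\le4e^{-H}\le4\Delta^{-1/2}$. ∎

### 4. Directivity of one group

**Lemma 15.** An $(s,p)$-array of diameter at most $D$, where $D\ge1$, has directivity at most $CH^3D$. If its sources lie within distance one of a plane, its directivity is at most $CH^{12}$.

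*Proof:* Normalize $\|f\|=1$ and use Lemma 13. Write each center as $z_i=(\xi_i,\zeta_i)\in\mathbb R^2\times\mathbb R$.

For the first claim, rotate a point where $|f|$ is largest to the north pole, and translate so that $|z_i|\le D$. Parametrize the sphere by
$$\omega(t)=\big(t_1,t_2,\sqrt{1-t_1^2-t_2^2}\,\big),$$
and put $\rho=1/(4\sqrt D)$.

On the complex polydisc $|t_1|,|t_2|\le\rho$ we have $|\zeta_i(\omega_3(t)-1)|\le1$. We also have $|P_i(\omega(t))|\le e^{CH}$ there. Indeed, the harmonic extension of $P_i$ has degree at most $H$ and is bounded by $e^H$ on the real unit ball, so its coefficients are at most $e^{CH}$.

By Cauchy's estimates, each function $P_i(\omega(t))e^{-\mathrm i\zeta_i\omega_3(t)}$ is within $e^{-2H}$ of its Taylor polynomial of degree $CH$ on the real disc $B=\{|t|\le\rho/2\}$. On $B$, the pattern is therefore within $2e^{-H}$ of an element of
$$E=\operatorname{span}\{t_1^jt_2^le^{-\mathrm i\xi_i\cdot t}:j+l\le CH\}.$$
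This space is translation invariant and has dimension at most $CH^3$. The mean of $|f(\omega(t))|^2$ over $B$ is at most $CD$. Lemma 4 gives $\|f\|_\infty^2\le CH^3D$.

For the second claim, take the plane to be $x_3=0$, so that $|\zeta_i|\le1$. Replace $e^{-\mathrm i\zeta_i\omega_3}$ by its Taylor polynomial of degree $CH$. On the whole sphere, $f$ is then within $2e^{-H}$ of
$$\widetilde f(t,\omega_3)=\sum_i\widetilde P_i(t,\omega_3)e^{-\mathrm i\xi_i\cdot t},\qquad\deg\widetilde P_i\le CH.$$
On the closed unit disc, define
$$h(t)=\big|\widetilde f\big(t,\sqrt{1-|t|^2}\big)\big|^2+\big|\widetilde f\big(t,-\sqrt{1-|t|^2}\big)\big|^2.$$
Odd powers of the square root cancel. Hence $h$ is a sum of at most $s^2$ exponentials with real frequencies, multiplied by polynomials of degree at most $CH$. Along any line, Theorem 3 applies to $h$ with $n\le CH^3$.

Let $h$ attain its maximum $h_*$ on the disc at $t_0$. For unit vectors $e$ with $e\cdot t_0\le-|t_0|/2$, the segment $t_0+\ell e$, $0\le\ell\le1$, stays in the disc. These vectors fill an angle of at least $2\pi/3$. On each segment, $\psi(\ell)=h(t_0+\ell e)/h_*$ lies in $[0,1]$ and has $\psi(0)=1$. Theorem 3 gives
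$$\int_0^1\psi\,d\ell\ge\int_0^1\psi^2\,d\ell\ge cH^{-6}.$$
Since $0\le\psi\le1$, it follows that $\int_0^1\psi\,\ell\,d\ell\ge cH^{-12}$. Integrating in polar coordinates about $t_0$ yields
$$\|\widetilde f\|_\infty^2\le h_*\le CH^{12}\int_{|t|\le1}h\,dt\le CH^{12}\|\widetilde f\|^2.$$
This proves the second claim. ∎

### 5. Proof of Lemma 6

For a length $\Delta\ge S$, link sources at distance less than $\Delta$ and take the connected components as groups. They have diameter at most $D=s\Delta$ and mutual distance at least $\Delta$. The preceding lemmas apply with $H\le CS\ln(2\Delta)$.

Suppose all groups, with at most one exception, satisfy $\|f^{(i)}\|_\infty^2\le K\|f^{(i)}\|^2$. Suppose also that
$$\Delta\ge C_2\,S^{14}\ln^{12}(2\Delta)\,K\tag{A4}$$
for a large absolute constant $C_2$. Every pair of groups contains a nonexceptional one, so Lemma 14 gives
$$|\langle f^{(i)},f^{(j)}\rangle|\le\frac1{2s}\|f^{(i)}\|\,\|f^{(j)}\|\qquad(i\ne j).$$
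Expanding $\|f\|^2$ then proves (6). It remains to choose $K$ and $\Delta$.

*Arbitrary positions.* Fix a large absolute constant $A$. We show by induction on $s$ that every $(s,p)$-array has directivity at most
$$B_s=(2S)^{A\log_2(2s)}$$
and satisfies (6) with groups of diameter at most $sB_s$. For $s=1$ the splitting is trivial, and the directivity is at most $(p+1)^2$.

Let $s\ge2$. Put $K=(2S)^{A\log_2s}$ and $\Delta=(2S)^{A/2}K$. At most one group has more than $s/2$ sources. By induction, all other groups have directivity at most $K$.

Since $\ln(2\Delta)\le CAS$, the right side of (A4) is at most $CA^{12}S^{26}K$. For large $A$, this is at most $\Delta$ for every $S$. Thus (6) holds, with groups of diameter at most $s\Delta\le sB_s$.

Now apply the first part of Lemma 15 to every group, including the exceptional one. Since $H\le CAS^2$,
$$\|f\|_\infty^2\le s\sum_i\|f^{(i)}\|_\infty^2\le Cs^2H^3\Delta\|f\|^2\le CA^3S^8\Delta\|f\|^2.$$
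For large $A$, the last coefficient is at most $(2S)^AK=B_s$. This completes the induction.

*Sources in a $\kappa$-flat set $\Sigma$.* Put $\Delta=C_3S^{27}$ and $D=s\Delta$. If $\operatorname{diam}\Sigma\le\kappa D^2$, take the whole array as one group.

Otherwise, Definition 2 places every component within distance one of a plane. The second part of Lemma 15 allows $K=CS^{12}\ln^{12}(2\Delta)$, and (A4) holds when $C_3$ is large.

In both cases, the groups satisfy (6) and have diameter at most $\kappa D^2\le C\kappa S^{56}$. ∎
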